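# A Sublinear Algorithm for Counting Binary Chirps beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Delsarte-Goethals sensing matrix turns a sparse signal into a superposition of $k$ binary chirps of length $N$. Calderbank, Howard and Jafarpour recover the chirps from peaks in a power spectrum, and these peaks sink into the background once $k$ exceeds $\sqrt N$. This paper asks when the superposition itself starts to look like white noise. The answer is $k\asymp N^{2/3}$. For $k=o(N^{2/3})$, the kurtosis of the power spectra detects and counts randomly placed chirps in time $O(N^2\log N)$, however many columns the matrix has. For larger $k$ and random phases, no low-degree polynomial separates the measurements from noise. At the threshold, the kurtosis is optimal among such polynomials, including the constant. Low-degree polynomials cannot locate the peaks once $k\ge N^{1/2+\epsilon}$, so there is a polynomial gap between counting chirps and finding them.

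## I. Introduction

In deterministic compressed sensing, a sparse vector is measured by a fixed $N\times\mathcal C$ matrix whose structure permits fast decoding. The Delsarte-Goethals matrix of order $r$ has $N=2^m$ rows and $\mathcal C=N^{r+2}$ columns, called *binary chirps*. The order can be as large as $(m-1)/2$, so a scan of the columns need not take time polynomial in $N$. The measurement vector is

$$f=\sum_{j=1}^k\alpha_j\varphi_j+\nu. \tag{1}$$

Here the $\varphi_j$ are independent uniformly random columns, with entries of modulus one. The noise $\nu$ is independent of them and has independent circular complex Gaussian entries of variance $\sigma^2\ge0$. It accounts for white noise in both the data and measurement domains. The *power* of $f$ is $\mathcal E=\|\alpha\|_2^2+\sigma^2$. We say that the *phases are random* if the moduli $|\alpha_j|$ are fixed and their arguments are independent and uniform. Sampling columns without replacement changes (1) by at most $k^2/\mathcal C$ in total variation.

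Chirp Reconstruction was introduced by Howard, Calderbank and Searle [1] and analyzed by Calderbank, Howard and Jafarpour [2]. It multiplies $f$ by a conjugated shift of itself and applies the Walsh-Hadamard transform. For equal amplitudes and unit power, each chirp produces a tone of height about $N/k$ above a floor of height about $\sqrt N$. The method is therefore limited to $k=O(\sqrt N)$. The Reed-Muller Sieve [3] reaches larger $k$ by testing candidate positions individually. Quadratic Goldreich-Levin algorithms [4], [5] find a chirp correlated with any function of large Gowers $U^3$ norm, but for $k>\sqrt N$ that norm is essentially the same for (1) as for noise. Lopes [6] estimates sparsity without reconstruction, using Cauchy and Gaussian measurements designed for the purpose.

The analysis in [2] treats the cross terms between chirps as noise, and the small entries of the signal as white noise. This suggests asking how many chirps it takes to make white noise. We measure whiteness by the low-degree likelihood ratio [7].

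**Definition 1 (White to degree $D$).** Let $f\in\mathbb C^n$ be random with unit power, and let $\xi\in\mathbb C^n$ be standard complex Gaussian. Put

$$\Lambda_D=\sup\{|\mathbb E\,p(f)|^2:\ \deg p\le D,\ \mathbb E|p(\xi)|^2\le1\},$$

where $p$ ranges over polynomials in the entries and their conjugates. A sequence of such vectors is *white to degree $D$* if $\Lambda_D\to1$. Equivalently, replacing $\xi$ by $f$ moves the mean of every such polynomial by $o(1)$ standard deviations.

We prove three results for all $r\ge3$. For equal amplitudes carrying a fixed fraction $\rho\in(0,1)$ of the power, they read as follows. The last two assume random phases.

- If $k=o(N^{2/3})$, an algorithm running in time $O(N^2\log N)$ distinguishes $f$ from noise. Given the amplitude or the noise level, it estimates $k$ within a factor $1+o(1)$ (Theorem 4).
- The vector $f$ is white to degree $2r+2$ if and only if $k/N^{2/3}\to\infty$. If $r\to\infty$ and $\rho^4N^2/(\sqrt{96}\,k^3)\to\lambda$, our normalized statistic tends to $\mathcal N(\lambda,1)$ and $\Lambda_{2r+2}\to e^{\lambda^2}$ (Theorem 7).
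- If $N^{1/2+\epsilon}\le k\le N$, no polynomial of degree at most $2\min(r,\lfloor3\epsilon m\rfloor)$ has nonvanishing correlation with the number of tones at a given frequency (Theorem 8).

For unequal amplitudes, the quantity that decides whiteness is $N^2\|\alpha\|_8^8/\mathcal E^4$. To our knowledge, no test running in time polynomial in $N$, uniformly in $r$, was known to detect $N^{1/2+\epsilon}$ chirps. The two negative results are unconditional statements about polynomials. They do not prove hardness for all efficient algorithms.

Our statistic is the eighth power of the $U^3$ norm with the degenerate terms removed. That norm underlies the Reed-Muller test of [8] and the fourth-moment analysis of Clifford orbits in [9]. The link between moments of chirps and self-dual codes comes from invariant theory [10]. The closest precedent for Theorem 7 is the computational central limit theorem of Kunisky, Moore and Wein [11] for sums of random tensors. Comparing the exact limit of $\Lambda_D$ with a particular test follows Moitra and Wein [12], and Theorem 8 uses the method of Schramm and Wein [13]. In the community models of [14], by contrast, counting is as hard as finding.

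## II. Delsarte-Goethals Codes

Let $m$ be odd and $3\le r\le(m-1)/2$. Identify binary $m$-tuples with the field $\mathbb F$ of order $N$. The set $DG(m,r)$ consists of the matrices $P$ of the symmetric bilinear forms

$$P(x,y)=\mathrm{Tr}\Big(c_0xy+\sum_{i=1}^rc_i\big(x^{2^i}y+xy^{2^i}\big)\Big),\qquad c_i\in\mathbb F.$$

The columns of the sensing matrix are

$$\varphi_{P,b}(x)=\mathrm i^{\,wt(d_P)+2wt(b)}\;\mathrm i^{\,xPx^\top+2bx^\top},$$

where $b$ is a binary $m$-tuple, $d_P$ is the diagonal of $P$, and $wt$ is Hamming weight. They form a group $\mathcal G$ under pointwise multiplication [2, Lemma 1]. The normalized column $\psi=\varphi/\varphi(0)$ satisfies

$$\psi(x+y)=\psi(x)\psi(y)(-1)^{P(x,y)},\qquad \psi(x)^2=(-1)^{\mathrm{Tr}(c_0x^2)}. \tag{2}$$

In particular, $\psi^2$ runs over all additive characters of $\mathbb F$.

A *word* is an ordered list of points $z_l\in\mathbb F$ with signs $\varepsilon_l=\pm1$. It is *null* if $\prod_l\varphi(z_l)^{\varepsilon_l}=1$ for every $\varphi\in\mathcal G$. Otherwise this product is a nontrivial character of $\mathcal G$ and has mean zero.

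A word is *balanced of order $t$* if it has $t$ signs of each kind. We then write it as $(x;y)$ with $x,y\in\mathbb F^t$, and call it *trivial* if $y$ is a rearrangement of $x$. For balanced words we may replace $\varphi$ by $\psi$.

A *cube* is an ordered pair $K=(K^+;K^-)$ of distinct parallel affine planes over $\mathbb F_2$. Its eight points form a 3-dimensional flat. Choosing three points of $K^+$ and one of $K^-$ shows that the number $J$ of cubes in a set $V$ of $n\ge8$ rows satisfies

$$J\le n(n-1)(n-2)(n-4)/96, \tag{3}$$

with equality when $V$ is a subspace.

**Lemma 1.** *Suppose a word with points $z_1,\dots,z_{2t}$ is null and $t\le r+1$. Then the binary code spanned by the all-one vector and the vectors $(\mathrm{Tr}(cz_l))_l$, $c\in\mathbb F$, is self-orthogonal.*

*Proof.* Up to sign, $\mathcal G$ contains $(-1)^{\mathrm{Tr}(cx)}$ and $(-1)^{\mathrm{Tr}(cx^{2^i+1})}$ for $0\le i\le r$. The length is even, so $\sum_lz_l=0$ and $\sum_lz_l^{2^i+1}=0$ for these $i$. Hence the $r+2$ vectors

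$$\mathbf 1,\ z,\ z^2,\ z^4,\ \dots,\ z^{2^r}\in\mathbb F^{2t},$$

with powers taken coordinatewise, span a self-orthogonal space. Its dimension is at most $t<r+2$, so one of them lies in the span of its predecessors. That span is then closed under coordinatewise squaring. It contains every $z^{2^i}$, and therefore every vector $(\mathrm{Tr}(cz_l))_l$. ∎

**Lemma 2.** *Consider words with points in a set $V$ of $n$ rows.*

*(a) In a null word of even length at most 8, either every point occurs an even number of times, or the points form a 3-dimensional flat.*

*(b) Balanced null words of order at most 3 are trivial. Those of order 4 are the trivial words, the orderings of cubes, and $O(n^3)$ others.*

*(c) For $t\le r+1$, there are at most $2^{t^2/2}n^t$ null words $(x;y)$ of order $t$.*

*Proof.* (a) By Lemma 1, the set of points of odd multiplicity is orthogonal to all Boolean polynomials of degree at most 2. Its indicator lies in $RM(m-3,m)$. This code has minimum weight 8, attained exactly by 3-dimensional flats [15, Ch. 13].

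(b) By (2), $\psi(x+a)\overline{\psi(x)}$ is a constant times a character of $x$. It follows that cubes are null. Any other balanced word $(x;y)$ on the eight points of a cube $K$ differs from $K$ by the product of $\psi^2$ over the symmetric difference of $K^+$ and $\{x_1,\dots,x_4\}$. It is therefore null exactly when $\sum x_l=0$, that is, when it is itself a cube.

If instead all multiplicities are even, cancel the entries common to $x$ and $y$. Up to ordering, a nonempty remainder has one of two forms. The form $(v,v;w,w)$ with $v\ne w$ is not null. The form $(v,v,v',v';w,w,w',w')$ is null only if $v+v'+w+w'=0$.

(c) The code in Lemma 1 lies in a self-dual code of length $2t$. There are $\prod_{i=1}^{t-1}(2^i+1)\le2^{t^2/2}$ such codes [15, Ch. 19]. Given the code, the word is determined by its $t$ points on an information set. ∎

## III. The Chirp Counting Algorithm

The algorithm forms the same power spectra as Chirp Reconstruction. When no individual tone is visible, the tones together still raise the fourth moment of the spectrum, and the algorithm measures this excess.

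> **Algorithm 1: Chirp Counting**
>
> **Input:** the values of $f$ on a subspace $V$ of size $n\ge8$, and a list of nonzero offsets in $V$.
>
> **Output:** an estimate of $\|\alpha\|_8^8$.
>
> 1. For each offset $a$, form $g(x)=f(x)\overline{f(x+a)}$ for $x\in V$.
> 2. Compute the unnormalized Walsh-Hadamard transform $\hat g$ on $V$.
> 3. Set
> $$U_a=\frac{\frac1n\sum_l|\hat g(l)|^4-3\big(\sum_x|g|^2\big)^2-3\big|\sum_xg^2\big|^2+\sum_x\big(6|g|^4+2g^4\big)}{n(n-2)(n-4)}.$$
> 4. Output the average of $U_a$ over the offsets.

Write $U$ for the output when all $n-1$ offsets are used, and $U^{(s)}$ for the output with $s$ independent uniform offsets. The costs are $O(n^2\log n)$ and $O(sn\log n)$ arithmetic operations. The algorithm needs no knowledge of $r$ or $\sigma$.

For a cube $K$, put $f_K=\prod_{x\in K^+}f(x)\prod_{y\in K^-}\overline{f(y)}$.

**Lemma 3.** *The number $U_a$ is real. It is the average of*

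$$g(x)\,\overline{g(x+b)}\,\overline{g(x+c)}\,g(x+b+c) \tag{4}$$

*over $x,b,c\in V$ with $a,b,c$ linearly independent. Consequently $U$ is the average of $f_K$ over all cubes in $V$.*

*Proof.* The sum of (4) over all $x,b,c$ is $\frac1n\sum_l|\hat g(l)|^4$. The dependent triples are those in which one of $b$, $c$, $b+c$ lies in $\{0,a\}$. Since $g(x+a)=\overline{g(x)}$, each of these three conditions contributes $(\sum|g|^2)^2+|\sum g^2|^2$. Any two conditions imply the third, and the triples satisfying all three contribute $\sum(3|g|^4+g^4)$. Inclusion-exclusion gives the formula for $U_a$.

Replacing $x$ by $x+a$ conjugates (4), so $U_a$ is real. Finally, (4) equals $f_K$ for $K^+=x+\langle a+b,a+c\rangle$ and $K^-=K^++a$. Every cube arises equally often. ∎

## IV. Analysis of the Algorithm

We first show that the estimate is unbiased. We then bound its variance according to how two cubes can intersect. The coefficients may be arbitrary, provided that at most half of the rows are used.

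**Theorem 4.** *Let $f$ be given by (1). Suppose that the phases are random, or that $\alpha$ is any fixed vector and $V$ omits the all-one $m$-tuple. Then $\mathbb E\,U=\mathbb E\,U^{(s)}=\|\alpha\|_8^8$. Moreover, for an absolute constant $C$,*

$$\operatorname{Var}U\le C\Big(\frac{\|\alpha\|_8^{14}\,\mathcal E}{n}+\frac{\mathcal E^8}{n^4}\Big),\qquad
\operatorname{Var}U^{(s)}\le\operatorname{Var}U+\frac Cs\Big(\|\alpha\|_8^{16}+\frac{\mathcal E^8}{n^3}\Big).$$

*Proof.* Normalize $\mathcal E=1$ and put $\gamma=\|\alpha\|_8^2\le1$. Expand a product of at most sixteen values of $f$ and $\bar f$ by labelling each factor with one of the $k$ chirps or with the noise. The expectation of each term factors over its label classes.

Consider a class of size $d$ with label $j$. If $d$ is odd, its expectation vanishes. This is clear for random phases. In the other case, some $b\in V^\perp$ has odd weight, so the column $\varphi_{0,b}$ equals $-1$ on $V$ and no odd word is null. If $d$ is even, the expectation vanishes unless the class is a null word. It has modulus at most $|\alpha_j|^d$, and equals $|\alpha_j|^d$ for a balanced null word. The noise class contributes $O(1)$, and contributes zero if some point occurs in it exactly once.

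By Lemma 2(a), in a nonzero term every point that occurs only once must belong to a chirp class of size at least 8. For a single cube this gives

$$\mathbb E f_K=\sum_j|\alpha_j|^8=\gamma^4,$$

which proves unbiasedness.

Now let two cubes $K,K'$ share $h$ points, so that $h\in\{0,1,2,4,8\}$. There are boundedly many partitions of the sixteen factors. Summing over the label of a chirp class of even size $d$ gives at most 1, and at most $\gamma^{d/2}$ when $d\ge8$. Classes of the latter kind contain all $16-2h$ unshared factors. Hence

$$|\mathbb E f_Kf_{K'}|=O(\gamma^{8-h}). \tag{5}$$

When $h=0$, the single class of size 16 and the partition $\{K,K'\}$ together contribute exactly $\gamma^8$. Any other contributing partition has a class of size 8 that meets both cubes. By Lemma 2(a) this class is a 3-dimensional flat, so it meets the cubes in two parallel planes. Independent uniform cubes contain such planes with probability $O(n^{-2})$.

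Independent uniform cubes share $1,2,4,8$ points with probabilities $O(n^{-1}),O(n^{-2}),O(n^{-3}),O(n^{-4})$, respectively. Therefore

$$\operatorname{Var}U=O\Big(\frac{\gamma^8}{n^2}+\frac{\gamma^7}n+\frac{\gamma^6}{n^2}+\frac{\gamma^4}{n^3}+\frac1{n^4}\Big)=O\Big(\frac{\gamma^7}n+\frac1{n^4}\Big).$$

The last step follows by treating $\gamma^2\le1/n$ and $\gamma^2>1/n$ separately.

Two cubes drawn with the same offset $a$ project to independent uniform planes in $V/\langle a\rangle$. They cannot share exactly one point, and they share $2,4,8$ points with probabilities $O(n^{-1}),O(n^{-2}),O(n^{-3})$. By (5),

$$\mathbb E\,U_a^2=O(\gamma^8+\gamma^6n^{-1}+\gamma^4n^{-2}+n^{-3})=O(\gamma^8+n^{-3}).$$

Conditioning on $f$ gives $\operatorname{Var}U^{(s)}\le\operatorname{Var}U+s^{-1}\max_a\mathbb E\,U_a^2$. ∎

Suppose now that $|\alpha_j|^2=\rho\mathcal E/k$ for a fixed $\rho\in(0,1]$. Then $\mathbb E\,U=\rho^4\mathcal E^4/k^3$, and the relative variance of $U$ is $O(k^{3/4}/n+k^6/n^4)$. The same expansion shows that the values $|f(x)|^2$ are uncorrelated, so their average $\hat{\mathcal E}$ has variance $O(\mathcal E^2/n)$. Thus, if $n/k^{3/2}\to\infty$, both

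$$\frac{U}{|\alpha_1|^8}\qquad\text{and}\qquad\Big(\frac{(\hat{\mathcal E}-\sigma^2)^4}{U}\Big)^{1/3}$$

equal $(1+o(1))k$ with probability tending to one. The first uses only the amplitude, and the second only the noise level. Detection needs neither: $n^2U/\hat{\mathcal E}^4$ tends to infinity in probability, whereas for pure noise it is bounded in probability.

Taking $n=N/2$ gives the range $k=o(N^{2/3})$. Within that range, any number of offsets $s\gg1+k^6/N^3$ suffices. In particular, the time budget $O(kN\log^2N)$ of [2] allows counting up to $k=N^{3/5}$.

## V. Analysis of the Thresholds

In this section the phases are random, $\mathcal E=1$, and $f$ is observed on an arbitrary fixed set $V$ of $n$ rows. We express $\Lambda_D$ as the norm of a generating function and show that only the cubes contribute to it.

We use formal series in variables $u_x,\bar u_x$, $x\in V$. Distinct monomials are orthogonal, and $\|\bar u^{\mathbf s}u^{\mathbf t}\|^2=\mathbf s!\,\mathbf t!$ for multi-indices $\mathbf s,\mathbf t$. A term has *order $t$* if it has degree $t$ in $u$ and degree $t$ in $\bar u$. Apart from $e_u$ below, all series are sums of such terms and are truncated above a given order $T$. Put

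$$e_u(z)=\exp\sum_x\big(z_x\bar u_x+\bar z_xu_x-u_x\bar u_x\big)=\sum_{\mathbf s,\mathbf t}H_{\mathbf s,\mathbf t}(z)\frac{\bar u^{\mathbf s}u^{\mathbf t}}{\mathbf s!\,\mathbf t!}.$$

The $H_{\mathbf s,\mathbf t}$ are the complex Hermite polynomials. They are orthogonal under the law of $\xi$, with squared norms $\mathbf s!\,\mathbf t!$. Replacing each monomial of a series $S$ by $\overline{H_{\mathbf s,\mathbf t}}$ therefore gives a polynomial $h_S$ with

$$\mathbb E[h_S(\xi)e_u(\xi)]=S(u),\qquad\mathbb E|h_S(\xi)|^2=\|S\|^2. \tag{6}$$

Let $G=\mathbb E\,e_u(f)$. By (6), $\mathbb E\,p(f)=\mathbb E[p(\xi)h_G(\xi)]$ whenever $\deg p\le2T$. Hence

$$\Lambda_{2T}=\|G\|^2. \tag{7}$$

**Lemma 5.** *Let $S=\sum_{x,y\in V^t}A(x,y)\,\bar u_{x_1}\cdots\bar u_{x_t}u_{y_1}\cdots u_{y_t}$, and let $\|A\|_2$ be the Euclidean norm of the coefficient tensor. Then $\|S\|\le t!\,\|A\|_2$. Multiplication by $S$ on truncated series has operator norm at most $T^t\|S\|/t!$.*

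*Proof.* If $A$ is symmetric in $x$ and in $y$, counting the orderings of each monomial gives $\|S\|=t!\,\|A\|_2$. Symmetrizing does not increase $\|A\|_2$, which proves the first claim. Applying it to a tensor product gives $\|SS'\|\le\binom{t+t'}t\|S\|\|S'\|$ for $S'$ of order $t'$. Different orders are orthogonal, and $\binom Tt\le T^t/t!$. ∎

Define the cube polynomial

$$Q=\sum_{K\subset V}\ \prod_{x\in K^+}\bar u_x\prod_{y\in K^-}u_y.$$

Let $q=Q/n^2$ and $\theta=\|q\|^2=J/n^4\le1$. Let $A$ be the symmetric coefficient tensor of $q$, so that $\|A\|_2\le1$.

**Lemma 6.** *(a) Split the eight indices of $A$ into two nonempty groups. The resulting matrix has operator norm $O(n^{-1/2})$.*

*(b) If $T\le\log_2n$, then $\|q^i\|^2=i!\,(\theta^i+o(1))$ as $n\to\infty$, uniformly for $i\le T/4$.*

*Proof.* (a) Fixing $s$ entries of an ordered cube leaves $O(n^{4-d(s)})$ completions, where $d(1),\dots,d(7)$ are $1,2,3,3,4,4,4$. Indeed, $s$ distinct points contain $d(s)$ affinely independent ones, and four such points determine the flat.

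The squared operator norm is at most the largest row sum times the largest column sum. Since $d(s)+d(8-s)\ge5$ and the entries are $O(n^{-2})$, this product is $O(n^{-1})$.

(b) The adjoint of multiplication by a variable is differentiation in that variable. Hence $\|q^i\|^2=\langle q^{i-1},q(\partial)q^i\rangle$. Distribute the eight derivatives among the $i$ factors. The terms in which all eight fall on one factor sum to $i\theta q^{i-1}$.

There are at most $i^8$ other terms. Each has the form $Sq^{i-l}$, where $l\ge2$ factors were differentiated and $S$ has order $4(l-1)\le28$. Up to a bounded constant, the tensor of $S$ is obtained by contracting one copy of $A$ with $l$ others. The first contraction involves between one and seven indices, so its Euclidean norm is $O(n^{-1/2})$ by (a). The remaining contractions do not increase the norm, by Cauchy-Schwarz.

Write $a_i=\|q^i\|^2/i!$. Lemma 5 now gives

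$$|a_i-\theta a_{i-1}|\le\delta\max_{l<i}a_l,\qquad\delta=O(T^{36}n^{-1/2}).$$

Since $T\delta\to0$, induction gives $a_i\le(1+\delta)^i\le2$ for large $n$, and then $|a_i-\theta^i|\le2i\delta$. ∎

**Theorem 7.** *Let $n\to\infty$ and $4\le T\le\min(r+1,\log_2n)$. Suppose that*

$$n^2\|\alpha\|_8^8=O(1),\qquad\beta:=T^5\,2^{T/4}\sqrt n\,\|\alpha\|_\infty^2\to0.$$

*Put $\lambda=\sqrt J\,\|\alpha\|_8^8$. Then*

$$\Lambda_{2T}=\sum_{0\le i\le T/4}\frac{\lambda^{2i}}{i!}+o(1).$$

*If in addition $V$ is a subspace, $T\to\infty$ and $\lambda\to\lambda_0$, then $\sqrt J\,U$ converges in distribution to $\mathcal N(\lambda_0,1)$.*

*Proof.* Write $|u|^2=\sum_xu_x\bar u_x$. Averaging over the phases, the columns and the noise gives $G=\prod_jM(|\alpha_j|u)$, where

$$M=e^{-|u|^2}B,\qquad B=\sum_{t\ge0}\frac1{t!^2}\sum_{\substack{(x;y)\text{ null}\\ \text{of order }t}}\bar u_{x_1}\cdots\bar u_{x_t}u_{y_1}\cdots u_{y_t}. \tag{8}$$

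Let $M_t$ be the part of $M$ of order $t$. The trivial words contribute

$$\prod_x\Big(e^{-u_x\bar u_x}\sum_t\frac{(u_x\bar u_x)^t}{t!^2}\Big)=\prod_x\Big(1-\tfrac14(u_x\bar u_x)^2+\cdots\Big)$$

to $M$. Together with Lemma 2(b), this shows that

$$M_1=0,\qquad\|M_2\|+\|M_3\|=O(\sqrt n),\qquad\|M_4-Q\|=O(n^{3/2}).$$

The tensor of $|u|^2$ has norm $\sqrt n$. By Lemma 2(c), for $t\le T$ the series $M_t$ therefore has a coefficient tensor of norm at most $e\,2^{t^2/4}n^{t/2}$.

Write $M(|\alpha_j|u)=1+|\alpha_j|^8Q+R_j$, and let $\epsilon_j$ be the operator norm of multiplication by $R_j$. By Lemma 5,

$$\sum_j\epsilon_j\le O\big(T^3\sqrt n\,\|\alpha\|_4^4+T^4n^{3/2}\|\alpha\|_8^8\big)+e\|\alpha\|_8^8\sum_{t=5}^TT^t\,2^{t^2/4}n^{t/2}\|\alpha\|_\infty^{2t-8}.$$

Hölder's inequality gives $\|\alpha\|_4^4\le\|\alpha\|_2^{4/3}\|\alpha\|_8^{8/3}=O(n^{-2/3})$, so the first term tends to zero. For $5\le t\le T$ we have $t\le5(t-4)$ and $t^2\le16+(t-4)(T+4)$. The second term is thus at most

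$$16e\,n^2\|\alpha\|_8^8\sum_{t\ge5}(2\beta)^{t-4}=o(1).$$

Let $G_0=\prod_j(1+|\alpha_j|^8Q)=\sum_ib_iq^i$. Here $b_i$ is the $i$th elementary symmetric function of the numbers $n^2|\alpha_j|^8$. The powers of $q$ are orthogonal, so omitting factors from $G_0$ does not increase its norm. Expanding $G$ in the $R_j$ gives

$$\|G-G_0\|\le\Big(\prod_j(1+\epsilon_j)-1\Big)\|G_0\|=o(\|G_0\|). \tag{9}$$

Put $\kappa=n^2\|\alpha\|_8^8$. Then $b_i\le\kappa^i/i!$. Since $n^2\|\alpha\|_\infty^8\to0$, we also have $b_i=\kappa^i/i!+o(1)$ for each fixed $i$. Lemma 6(b) and dominated convergence give

$$\|G_0\|^2=\sum_{i\le T/4}\frac{(\kappa^2\theta)^i}{i!}+o(1).$$

As $\kappa^2\theta=\lambda^2$, the first claim follows from (7) and (9).

For the second claim we use the method of moments, with the vanishing-contraction criterion familiar from [16]. Let $Z=\sqrt J\,U$, viewed as a polynomial in the data. Then $Z=h_{Q/\sqrt J}$ and $\mathbb E\,Z(\xi)^2=1$. The polynomial corresponding to $(Q/\sqrt J)^i$ is the Wick power ${:}Z^i{:}$.

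Fix $d$ and $i$. By the diagram formula [17, Ch. 3], $\mathbb E[Z(\xi)^d\,{:}Z^i{:}(\xi)]$ is a sum over pairings of the indices of $d+i$ copies of the tensor $A/\sqrt\theta$. No pair lies within one copy or joins two of the last $i$ copies.

Here $\theta\to1/96$. If two copies share between one and seven pairs, the term is therefore $O(n^{-1/2})$, by Lemma 6(a) and Cauchy-Schwarz. In the remaining terms the copies are matched two by two, and each matched couple contributes $\mathbb E\,Z(\xi)^2=1$. These matchings are counted by $\mathbb E[\eta^d\mathrm{He}_i(\eta)]$, where $\eta$ is a real standard normal variable and $\mathrm{He}_i$ is the monic Hermite polynomial.

In particular, $\mathbb E\,Z(\xi)^{2d}$ is bounded. We may therefore replace $G$ by $G_0$ in $\mathbb E\,Z(f)^d=\mathbb E[Z(\xi)^dh_G(\xi)]$. Only the terms with $i\le d$ contribute, and we obtain

$$\mathbb E\,Z(f)^d\to\sum_{i\le d}\frac{\lambda_0^i}{i!}\,\mathbb E[\eta^d\mathrm{He}_i(\eta)]=\mathbb E(\eta+\lambda_0)^d.$$

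A normal law is determined by its moments. ∎

For a subspace, the polynomial $1+\lambda Z$ shows that $\Lambda_8\ge1+\lambda^2$ for every $\alpha$. Theorem 7 and (3) therefore have the following consequences.

- For fixed $T$ with $4\le T\le r+1$, the full measurement vector is white to degree $2T$ if and only if $\|\alpha\|_8=o(N^{-1/4})$.
- For equal amplitudes with fixed $\rho$ and $k=\Omega(N^{2/3})$, we may take $T=r+1$, because $2^{T/4}\le(2N)^{1/8}$ gives $\beta=O(m^5N^{-1/24})$. Thus $f$ is white to degree $2r+2$ if and only if $k/N^{2/3}\to\infty$.
- At the threshold, with $r\to\infty$, the limit $e^{\lambda_0^2}$ of $\Lambda_{2r+2}$ is the second moment of the likelihood ratio of $\mathcal N(\lambda_0,1)$ to $\mathcal N(0,1)$. Functions of $U$ alone attain it.
- For equal amplitudes, any set of $n=o(k^{3/2})$ rows, with $n\to\infty$, gives measurements that are white to degree $2\min(r+1,\lfloor\frac12\log_2n\rfloor)$. No choice of rows improves the exponent $3/2$ of Section IV for polynomials of this degree.

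It remains to compare counting with reconstruction. Let $P_j$ be the form of $\varphi_j$. For an offset $a\ne0$ and a linear functional $l$, the number of tones at frequency $l$ is

$$Y=\#\{j:\ P_j(a,\cdot)=l\}.$$

Any algorithm that recovers the support determines $Y$.

**Theorem 8.** *Suppose that all $N$ rows are observed, $\sigma>0$, and $|\alpha_j|=\tau\sigma$ for every $j$. Let $1\le T\le r$, and suppose that $\zeta:=2T\,2^{T/4}\sqrt N\,\tau^2\le1/4$. Then every polynomial $p$ of degree at most $2T$ satisfies*

$$|\operatorname{Cov}(p(f),Y)|\le6\zeta\sqrt{k/N}\,\sqrt{\operatorname{Var}p(f)\,\operatorname{Var}Y}.$$

*Proof.* Write $f/\sigma=y+\xi$, where $y$ is the rescaled signal. Write $Y=\sum_jY_j$, where $Y_j$ indicates that $P_j(a,\cdot)=l$. Varying $c_0$ shows that $\mathbb E\,Y_j=1/N$, so $\operatorname{Var}Y\ge k/(2N)$. With $B$ as in (8), define

$$F(u)=\sum_{t\ge1}\frac1{t!^2}\,\mathbb E\Big[\Big(Y_1-\frac1N\Big)\Big|\sum_x\varphi_1(x)\bar u_x\Big|^{2t}\Big],\qquad W(u)=\frac{kF(\tau u)}{B(\tau u)}.$$

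Independence and (6) give, up to order $T$,

$$\mathbb E[(Y-\mathbb EY)\,e_u(y+\xi)]=kF(\tau u)B(\tau u)^{k-1}=\mathbb E[h_W(\xi)\,e_u(y+\xi)].$$

Hence $\mathbb E[(Y-\mathbb EY)p(f)]=\mathbb E[h_W(\xi)p(f)]$. Centering $p$ and applying Cauchy-Schwarz bounds the covariance by $\|W\|\sqrt{\operatorname{Var}p(f)}$.

To bound $\|W\|$, let $\varphi$ be a uniform column with form $P$, and put $\Sigma=\sum_x\varphi(x)$. The quotient of two independent columns is uniform and independent of either one. Therefore

$$\big\|\mathbb E[Y_1\,\varphi_1^{\otimes t}\otimes\bar\varphi_1^{\otimes t}]\big\|_2^2=\frac1N\,\mathbb E\big[\mathbf 1_{a\in\ker P}\,|\Sigma|^{2t}\big].$$

The maps $x\mapsto cx$, $c\ne0$, permute the columns up to constant factors, so the right side is the same for all $a\ne0$. By (2),

$$|\Sigma|^2=N\sum_{z\in\ker P}\psi(z)\in\{0,\ N|\ker P|\}.$$

Average over $a$ and use $(|\ker P|-1)/(N-1)\le|\ker P|/N$. For $1\le t\le T$, Lemma 2(c) then bounds the squared tensor norm by

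$$N^{-3}\,\mathbb E|\Sigma|^{2t+2}\le2^{(t+1)^2/2}N^{t-2}.$$

Since $(t+1)^2\le t(T+3)$, Lemmas 2(c) and 5 show that the part of $F(\tau u)$ of order $t$ has norm at most $2\zeta^t/N$. Thus $\|F(\tau u)\|\le8\zeta/(3N)$. The same lemmas show that multiplication by $B(\tau u)-1$ has norm at most $\sum_{t\ge1}\zeta^t\le1/3$. Division by $B(\tau u)$ therefore has norm at most $3/2$, and

$$\|W\|\le4k\zeta/N\le6\zeta\sqrt{k/N}\,\sqrt{\operatorname{Var}Y}.\qquad∎$$

For fixed $\rho\in(0,1)$ we have $\tau^2=O(1/k)$. The correlation in Theorem 8 then tends to zero whenever $N^{1/2+\epsilon}\le k\le N$ and $T\le\min(r,3\epsilon m)$. So in the range $N^{1/2+\epsilon}\le k=o(N^{2/3})$, a polynomial of degree eight counts the chirps, while no polynomial of degree $2T$ locates their tones.

The threshold $N^{2/3}$ is not information-theoretic. For noise, a union bound gives $\max_\varphi|\langle\xi,\varphi\rangle|\le\sqrt{2N\ln\mathcal C}$ with probability at least $1-1/\mathcal C$. For (1), $\langle f,\varphi_1\rangle-N\alpha_1$ has mean zero and variance at most $N$. A scan of all $N^{r+2}$ columns therefore detects the signal whenever $k=o(N/\log\mathcal C)$. Whether an algorithm running in time polynomial in $N$, uniformly in $r$, can pass $N^{2/3}$ in the presence of noise remains open.
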